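# A Short Proof of the Characterization of Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang and Mu (2017) study short-lived agents who choose among finitely many Gaussian sources that jointly identify a payoff-relevant state. They show that if each relevant subspace has a unique best set of sources, then observation frequencies converge from every full-rank prior. The sets that can be observed in the long run are exactly those that are best in their own subspace. We give a short, self-contained proof of this characterization under the same assumptions. The proof tracks the weights that the posterior mean places on the sources, and one sum-of-squares inequality shows that these weights and the frequencies converge together. It uses no derivatives, no limiting variance function and no perturbation argument.

## 1 Introduction

A community that always consults the source most useful today may never discover the sources that would teach it fastest. Where can such a community end up? Liang and Mu (2017) answer this question for correlated Gaussian sources. Provided that best sets are unique, attention settles on a set of sources that is best within the subspace it spans (their Theorem 3). Every such set arises from an open set of priors (their Theorem 2). This paper gives a simpler proof of both statements.

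The original argument treats society's choices as approximate gradient descent on an asymptotic variance function $f^*$ of the observation frequencies. That function is awkward exactly where learning traps occur, since the information matrix is singular there and $f^*$ need not be differentiable. Showing that $f^*$ has a unique minimizer takes matrix convexity, an exchange argument, a perturbation to generic coefficients and a rational-function argument. Following the descent then takes estimates on first and second derivatives.

We do not introduce $f^*$. We study instead the weight $b_i$ that the posterior mean places on the sample average of source $i$. As society learns, these weights come to express the payoff-relevant state as a linear combination of the sources. Myopic choice makes the posterior variance fall at a certain speed. A single inequality then shows that this speed is possible only if $b$ approaches the combination of least $\ell_1$ norm and the frequencies become proportional to $|b_i|$.

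The argument is the same whether or not the long-run set spans the whole state space. It also yields the optimal benchmark (their Theorem 1) in a few lines. For the existence of traps, we give an explicit open set of priors. The 2017 proof treats priors that are independent in suitable coordinates and omits the passage to an open set (its footnote 20).

Two ingredients are known: the bound on the speed of myopic learning, and the use of estimator weights in static design problems, which goes back to Elfving (1952). Our contribution is to apply the latter directly to the Bayesian weights along society's path, which makes the analysis of $f^*$ unnecessary. Section 6 gives fuller attributions.

## 2 Model

The model and terminology are those of Liang and Mu (2017). The state $\theta\in\mathbb R^K$ has prior $\mathcal N(\mu^0,V^0)$, with $V^0$ positive definite. Only $\theta_1=e_1'\theta$ matters for payoffs. An observation of source $i\in[N]$ is
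$$X_i=c_i'\theta+\epsilon,$$
where $c_i\in\mathbb R^K$ and $\epsilon$ is a fresh standard normal error. One agent arrives in each period, makes one public observation, and acts.

Call $\beta\in\mathbb R^N$ a *representation* if $\sum_i\beta_ic_i=e_1$. A set of sources is *spanning* if it contains the support of a representation. It is a *minimal spanning set* if it is spanning and none of its proper subsets is. We assume throughout that $[N]$ is spanning.

The vectors in a minimal spanning set $S$ are linearly independent. So $S$ supports exactly one representation $\beta^S$, and $\beta_i^S\ne0$ for all $i\in S$. Define
$$Asd(S)=\|\beta^S\|_1,\qquad \lambda_i^S=\frac{|\beta^S_i|}{Asd(S)}.$$
The frequency vector $\lambda^S$ is positive on $S$ and zero elsewhere.

For a spanning set $B$, let $Asd(B)$ be the least value of $Asd(S)$ over minimal spanning sets $S\subset B$. Any $S$ attaining it is a *best set in $B$*. Let $\overline B$ consist of all sources whose vectors lie in the span of $\{c_i:i\in B\}$. A minimal spanning set $S$ is *efficient in its subspace* if it is the unique best set in $\overline S$.

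## 3 Information Acquisition

Write $P=(V^0)^{-1}$. After $q_i$ observations of each source $i$, the posterior covariance matrix and the posterior variance of $\theta_1$ are
$$V(q)=\Big(P+\sum_i q_ic_ic_i'\Big)^{-1},\qquad f(q)=e_1'V(q)e_1>0.$$
Each agent chooses a source that minimizes the posterior variance of $\theta_1$. Let $\delta_i$ be the $i$-th unit vector of $\mathbb R^N$. A *path* is any sequence of count vectors with $m(0)=0$ and
$$m(t+1)=m(t)+\delta_i\quad\text{for some } i\in\operatorname*{argmin}_j f(m(t)+\delta_j).$$
All results hold for every path, so ties may be broken in any way.

This is the process that Liang and Mu analyze. They derive it from general payoffs $u_t(a,\theta_1)$, assuming that at any fixed belief variance, each action is suboptimal for a positive measure of belief means. For completeness we recall the reason, which is due to Liang, Mu and Syrgkanis (2017). As information about $\theta_1$, source $j$ amounts to one Gaussian observation of $\theta_1$ with precision $1/f(q+\delta_j)-1/f(q)$. A more precise observation is equivalent to a less precise one plus an extra independent observation. The extra observation gives the posterior mean a positive density everywhere, so it changes the optimal action with positive probability and has strictly positive value.

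## 4 Optimal Benchmark

Let $n(t)$ be any minimizer of $f$ among nonnegative integer vectors with sum $t$. Our theorems carry the same numbers as in Liang and Mu (2017).

**Theorem 1.** *Suppose $[N]$ has a unique best set $S^*$. Then $n(t)/t\to\lambda^{S^*}$ for every prior.*

The original proof of the main results builds on the analysis behind this theorem. Here it is a by-product and is not used again.

## 5 Main Results

The first result says that every set that is efficient in its subspace can capture society's attention.

**Theorem 2.** *Let $S$ be a minimal spanning set that is efficient in its subspace. There is a nonempty open set of priors under which every path uses only sources in $\overline S$ and satisfies $m(t)/t\to\lambda^S$.*

The converse uses Liang and Mu's Assumption 5.

**Assumption** (Unique Minimizer in Every Subspace)**.** *For every spanning set $A$, there is a unique best set in $\overline A$.*

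**Theorem 3.** *Assume Unique Minimizer in Every Subspace. For every prior and every path, there is a minimal spanning set $S$, efficient in its subspace, such that $m(t)/t\to\lambda^S$.*

In particular, every source has a long-run frequency, and the sources with positive frequency are exactly those in $S$.

Liang and Mu's Corollaries 3 and 4 follow at once. Suppose first that $N\ge K$ and any $K$ of the vectors $c_i$ are independent. A minimal spanning set with $|S|<K$ then has $\overline S=S$, so by Theorem 2 it is observed exclusively under an open set of priors. Suppose instead that every minimal spanning set has size $K$ and $[N]$ has a unique best set $S^*$. Then $\overline A=[N]$ for every spanning $A$, and Theorem 3 gives $m(t)/t\to\lambda^{S^*}$ from every prior.

### 5.1 Proof Sketch for Theorem 3

Let $A$ be the set of sources observed infinitely often, which turns out to be spanning. Let $S$ be the best set in $\overline A$, and put $\phi=Asd(S)$.

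*Myopia gives speed.* Let $\gamma_i$ be the posterior covariance of $\theta_1$ with source $i$. Since $f=\sum_i\beta_i^S\gamma_i$, some source in $S$ has $|\gamma_i|\ge f/\phi$. Late agents can therefore lower the variance by nearly $f^2/\phi^2$, which gives $\limsup tf\le\phi^2$.

*Speed gives frequencies.* The posterior mean of $\theta_1$ places weight $b_i=m_i\gamma_i$ on the sample average of source $i$. Every limit point of $b$ is a representation supported in $\overline A$. Expanding a square gives
$$\sum_i\Big(|b_i|-\phi\,\frac{m_i}{t}\Big)^2\le tf-2\phi\|b\|_1+\phi^2 .$$
The left side is nonnegative, so $\limsup\|b\|_1\le\phi$. The only representation in $\overline A$ with so small a norm is $\beta^S$, so $b\to\beta^S$. The right side then tends to zero, and hence $m_i/t\to|\beta_i^S|/\phi$.

Appendices A and D contain the complete proof.

## 6 Related Literature

All three theorems are due to Liang and Mu (2017). So is the idea of creating a trap with a prior that is tight inside a subspace and diffuse outside it. Our description of their proof refers to the October 2017 text. As we recall it, the published version (Liang and Mu, 2020) replaces the descent estimate by a bound of order $f^2/Asd(S)^2$ on the one-period variance reduction, and still identifies the frequencies through the asymptotic variance function. We have not rechecked that appendix, and we claim no novelty for the speed bound (Lemma 2).

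The recursion behind that bound is also standard in greedy approximation (DeVore and Temlyakov, 1996). Mussmann (2026) uses increments of the reciprocal risk to obtain approximation ratios for myopic Bayesian design.

Lemma 3 adapts the argument of Elfving (1952), which applies the Cauchy–Schwarz inequality to the weights of an unbiased estimator under a fixed design. Sagnol (2011, proof of Theorem 3.1) gives a modern account. Our weights are biased by the prior and change over time, so we keep the remainder in that inequality and use it to control the frequencies. Lemma 1 is a standard fact of linear programming, noted in footnote 8 of Liang and Mu (2017); see also Harman and Jurík (2008). Convergence of design sequences to singular optima is studied by Atwood (1980). None of these results is assumed in the proofs below.

## 7 Conclusion

The characterization of learning traps rests on two facts. Myopic agents asymptotically learn as fast as the subspace they keep exploring allows. When that subspace has a unique best set, only one vector of frequencies achieves this speed. Both facts can be read from the linear equations that define the posterior.

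## A Preliminaries

### A.1 Posterior Identities

For a count vector $q$, write
$$v=V(q)e_1,\qquad \gamma_i=c_i'v,\qquad w_i=c_i'V(q)c_i.$$
Thus $\gamma_i$ is the posterior covariance of $c_i'\theta$ with $\theta_1$, and $w_i$ is the posterior variance of $c_i'\theta$. Further observations cannot raise $w_i$. Also $w_i\le1/q_i$, because the sample average of source $i$ already estimates $c_i'\theta$ with mean squared error $1/q_i$.

A new observation of source $i$ has variance $1+w_i$ and covariance $\gamma_i$ with $\theta_1$. Gaussian updating therefore gives
$$f(q)-f(q+\delta_i)=\frac{\gamma_i^2}{1+w_i}.\tag{1}$$
For a minimal spanning set $S$, multiplying $e_1=\sum_i\beta_i^Sc_i$ by $v'$ gives
$$f=\sum_{i\in S}\beta_i^S\gamma_i.\tag{2}$$
Finally, writing out $e_1=V(q)^{-1}v$ and then multiplying by $v'$ gives
$$e_1=Pv+\sum_iq_i\gamma_ic_i,\qquad f=v'Pv+\sum_iq_i\gamma_i^2.\tag{3}$$

### A.2 Representations of Least Norm

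**Lemma 1.** *Every representation $\beta$ supported in $B$ has $\|\beta\|_1\ge Asd(B)$. If $B$ has a unique best set $S$, equality holds only for $\beta=\beta^S$.*

*Proof.* Among representations supported in $B$, those of least $\ell_1$ norm form a nonempty compact convex set. Let $\beta$ be an extreme point of this set, with support $T$. Suppose $\sum_ih_ic_i=0$ for some nonzero $h$ supported in $T$. For small $s>0$, the vectors $\beta\pm sh$ are representations whose norms average to $\|\beta\|_1$. Both are then minimizers, contradicting extremality.

So the vectors in $T$ are independent. As all their coefficients are nonzero, $T$ is a minimal spanning set and $\beta=\beta^T$. Hence the least norm is $Asd(B)$, and every extreme point comes from a best set. A compact convex set with only one extreme point is a singleton, which proves the second claim. □

### A.3 Myopia Gives Speed

**Lemma 2.** *Fix a path and a minimal spanning set $S$. Let $\omega$ be the limit of the nonincreasing sequence $\max_{i\in S}w_i$ along the path. Then*
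$$\limsup_{t\to\infty}\ t\,f(m(t))\le(1+\omega)\,Asd(S)^2.$$

*Proof.* Write $f_t=f(m(t))$ and fix $D>(1+\omega)Asd(S)^2$. By (2), in each period some $i\in S$ has $|\gamma_i|\ge f_t/Asd(S)$. The agent does at least as well as by choosing this source, so (1) gives $f_t-f_{t+1}\ge f_t^2/D$ for all large $t$. Therefore
$$\frac1{f_{t+1}}-\frac1{f_t}\ \ge\ \frac{f_t-f_{t+1}}{f_t^2}\ \ge\ \frac1D .$$
Summing over $t$ yields $\limsup tf_t\le D$. □

### A.4 Speed Gives Frequencies

**Lemma 3.** *Let $q(t)$ be count vectors with sum $t$, with $q_i(t)$ bounded for each $i\notin B$. Suppose $\limsup t\,f(q(t))\le\phi^2$ for some $\phi\in(0,\infty)$.*

*(a) The set $B$ is spanning, and $Asd(B)\le\phi$.*

*(b) If $B$ has a unique best set $S$ and $\phi=Asd(S)$, then $q(t)/t\to\lambda^S$.*

*Proof.* Put $\lambda_i=q_i/t$ and $b_i=q_i\gamma_i$, suppressing the dependence on $t$. By (3), $v'Pv\le f\to0$. Since $P$ is positive definite, $v\to0$. It follows that $b_i\to0$ for $i\notin B$ and, by (3) again, that $\sum_ib_ic_i\to e_1$. So every limit point of $b$ is a representation supported in $B$.

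Now $|b_i|-\phi\lambda_i=\lambda_i(t|\gamma_i|-\phi)$ and $\lambda_i^2\le\lambda_i$. Expanding the square and using $\sum_iq_i\gamma_i^2\le f$, we obtain
$$0\ \le\ \sum_i\big(|b_i|-\phi\lambda_i\big)^2\ \le\ \sum_i\lambda_i\big(t|\gamma_i|-\phi\big)^2\ \le\ tf-2\phi\|b\|_1+\phi^2.\tag{4}$$
Hence $\limsup\|b\|_1\le\phi$. So $b$ is bounded and has a limit point of norm at most $\phi$, and Lemma 1 gives (a).

In case (b), Lemma 1 shows that every limit point equals $\beta^S$. Thus $b\to\beta^S$ and $\|b\|_1\to\phi$. The right side of (4) then tends to zero, so $\phi\lambda_i\to|\beta_i^S|$ for every $i$. □

## B Proof of Theorem 1

Write $\beta=\beta^{S^*}$, and choose count vectors $q(t)$ with sum $t$ such that $q(t)/t\to\lambda^{S^*}$. For large $t$, equations (2) and (3) and the Cauchy–Schwarz inequality give, at $q(t)$,
$$f^2\le\Big(\sum_{i\in S^*}\frac{\beta_i^2}{q_i}\Big)\Big(\sum_{i\in S^*}q_i\gamma_i^2\Big)\le f\sum_{i\in S^*}\frac{\beta_i^2}{q_i}.$$
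Therefore
$$t\,f(n(t))\le t\,f(q(t))\le\sum_{i\in S^*}\frac{\beta_i^2}{q_i(t)/t}\longrightarrow Asd(S^*)^2.$$
Now apply Lemma 3(b) to $n(t)$ with $B=[N]$. □

## C Proof of Theorem 2

Because $S$ is the unique best set in $\overline S$, we can fix $\eta>0$ such that
$$Asd(T)^2>(1+\eta)\,Asd(S)^2\quad\text{for every minimal spanning } T\subset\overline S,\ T\ne S.\tag{5}$$

**The priors.** Let $Z=(c_i'\theta)_{i\in S}$. For each $j\notin\overline S$, regress $c_j'\theta$ on $Z$ under the prior:
$$c_j'\theta=\alpha_j'Z+r_j,$$
where $r_j$ is independent of $Z$ and has variance $\sigma_j^2$. Consider the priors satisfying
$$c_i'V^0c_i<\eta\quad(i\in S),\qquad (1+\eta)\|\alpha_j\|_1^2<1+\sigma_j^2\quad(j\notin\overline S).\tag{6}$$
The covariance matrix of $Z$ is invertible, so $\alpha_j$ and $\sigma_j^2$ are continuous in $V^0$. Thus (6) defines an open set.

To see that it is nonempty, extend $(c_i)_{i\in S}$ to a basis of $\mathbb R^K$ by vectors $d_l$. Let the variables $c_i'\theta$ ($i\in S$) and $d_l'\theta$ be independent, with variances $\eta/2$ and $L$ respectively. For $j\notin\overline S$, the vector $\alpha_j$ does not depend on $L$, while $\sigma_j^2$ is a positive multiple of $L$. So (6) holds for large $L$.

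**No agent leaves $\overline S$.** Fix a prior satisfying (6), and suppose all observations so far come from $\overline S$. These observations are functions of $Z$ and independent noise, and $\theta_1$ is a function of $Z$. So under the posterior, each $r_j$ is still independent of $Z$ and still has variance $\sigma_j^2$. It follows that
$$\gamma_j=\sum_{i\in S}\alpha_{ji}\gamma_i,\qquad w_j\ge\sigma_j^2\qquad(j\notin\overline S).$$
Let $i$ maximize $|\gamma_i|$ over $S$. By (2), $\gamma_i\neq0$. Then (6) gives
$$\frac{\gamma_j^2}{1+w_j}\le\frac{\|\alpha_j\|_1^2\,\gamma_i^2}{1+\sigma_j^2}<\frac{\gamma_i^2}{1+\eta}\le\frac{\gamma_i^2}{1+w_i}.$$
By (1), the next agent strictly prefers $i$ to every $j\notin\overline S$. By induction, the path stays in $\overline S$.

**The frequencies.** Let $A\subset\overline S$ be the set of sources observed infinitely often. Lemma 2 applies to $S$ with $\omega\le\eta$. By Lemma 3(a), $A$ then contains a minimal spanning set $T$ with $Asd(T)^2\le(1+\eta)Asd(S)^2$. By (5), $T=S$.

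Hence $w_i\le1/m_i(t)\to0$ for every $i\in S$, and Lemma 2 applies with $\omega=0$. Lemma 3(b) with $B=\overline S$ now gives $m(t)/t\to\lambda^S$. □

## D Proof of Theorem 3

Let $A$ be the set of sources observed infinitely often. Lemma 2, applied to any minimal spanning set, shows that $t\,f(m(t))$ is bounded. So $A$ is spanning, by Lemma 3(a). Let $S$ be the unique best set in $\overline A$. Since $\overline S\subset\overline A$, the set $S$ is efficient in its subspace.

For $i\in A$ we have $w_i\le1/m_i(t)\to0$. Each $c_j$ with $j\in S$ is a fixed linear combination $\sum_{i\in A}a_ic_i$, so the triangle inequality for standard deviations gives
$$\sqrt{w_j}\le\sum_{i\in A}|a_i|\sqrt{w_i}\to0.$$
Thus Lemma 2 applies to $S$ with $\omega=0$, and Lemma 3(b) with $B=\overline A$ gives $m(t)/t\to\lambda^S$. □
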